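# Limits of Weight Tuning in Harmonic-Coupled Riccati Equations and Distributed Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed filters based on covariance intersection propagate harmonic-coupled Riccati equations (HCREs) whose fusion weights are free parameters. This paper studies how much can be gained by tuning them, with performance measured by the asymptotic error variance at the worst node and in the worst direction. For Lyapunov-stable plants and deterministic row-stochastic weights, this error is at least a plant-dependent fraction of the HCRE value. We then consider a benchmark in which each of $N$ nodes measures its own coordinate of an $N$-dimensional random walk. On every connected undirected graph, we determine the smallest error of the consensus-on-information filter up to the squared logarithm of the diameter. It is $\max_r r\sqrt{M(r)}$ for time-varying weights and $\max_r r^2\sqrt{M(r)}$ for constant reversible weights, where $M(r)$ is the packing number of the graph. On bounded-degree graphs, the same holds when the measurement weights are also free. On bounded-degree expanders the best error is of order $\sqrt N$, although the same links permit order $\log N$. Row stochasticity causes this gap: on the benchmark, weights with small enough row sums are optimal up to an additive constant.

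## I. Introduction

### A. Background

In consensus-on-information distributed filtering (CIDF) [2], each node replaces its information matrix and information vector by a convex combination of those of its neighbors. One exchange per sample is enough for stability under collective observability.

Qian, Duan, Duan and Shi [1] described the steady state of this filter. They proved that the matrix recursion converges to the unique solution of a system of HCREs, and that the true error covariance converges to the solution of a discrete-time Lyapunov equation (DLE). They also placed the filters of [2]–[4] in one family, parametrized by a row-stochastic matrix $\mathcal L$ for the priors and a matrix $\nu$ for the measurements. Their paper ends by asking how the solution depends on the weights and how the weights should be tuned.

### B. Weight Tuning and Related Work

Existing results on this family give stability, convergence or improved designs. He *et al.* [5] select weights online to reduce the covariance bound. Hu *et al.* [6] prove stability for time-varying weights and convergence for periodic ones. Yang *et al.* [7] correct the covariance of the fused measurement. For a different filter, with a fixed gain, Carli *et al.* [8] optimize the consensus matrix when all nodes observe one scalar random walk. Bamieh *et al.* [9] give dimension-dependent limits for linear consensus on tori. We know of no earlier lower bound, beyond the propagation delay, that shows how the true error must grow with the network for all choices of $\mathcal L$ and $\nu$.

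Several tools below come from other subjects. The scalar HCRE of a random walk has the form of the equation for the visiting probability of a critical branching random walk, for which dimension four is critical [10]. Our reversible lower bound is a discrete Keller–Osserman estimate, and test functions of this kind are used on graphs in [11]. The time-varying lower bound uses absolute probability sequences [12]. The constructions borrow nested nets from chaining [13] and recursive cycles from multigrid methods. The gap between reversible and time-varying weights parallels the speed-up of lifted Markov chains [14]. Discounting old information is the idea of fading-memory filters [15], and preferring fresh information underlies the observers of [16].

### C. Contributions

1. For Lyapunov-stable plants, the worst true error is at least a plant-dependent fraction of the worst HCRE value, for all admissible weights. For orthogonal dynamics the fraction is $1/2$, which is sharp (**Theorem 1**).
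2. If several non-decaying modes are sensed in separate regions, the HCRE value obeys a lower bound that no admissible weights can avoid. Constant reversible weights obey a stronger one (**Theorem 2**).
3. On the random-walk benchmark, explicit designs match both bounds up to a squared logarithm on every graph (**Theorem 3**). The orders are exact on paths, on bounded-degree expanders, and on grids outside one critical dimension for each class.
4. On the same benchmark, dropping row stochasticity removes the loss (**Theorem 4**).

Section II states the problem. Section III proves the lower bounds, and Section IV gives the designs. Section V contains examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and symmetric matrices are ordered in the semidefinite sense. $\mathbf 1_s$ is the indicator vector of node $s$. We write $f_t(u)=u/(1+tu)$ and $f=f_1$, applied entrywise to vectors. On $[0,\infty)$ these functions are increasing and concave, and

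$$f_t\circ f_{t'}=f_{t+t'},\qquad f_t(u)+\rho\ge f_t(u+\rho)\quad(\rho\ge0).\tag{1}$$

## II. Preliminaries and Problem Formulation

### A. System Model

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $N\ge2$ nodes, with diameter $d$ and maximum degree $\Delta$. The set $\mathcal N_i$ consists of $i$ and its neighbors, and $B(Z,r)$ is the set of nodes within distance $r$ of $Z$. The plant and sensors are

$$x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+v_{i,k}.$$

The noises are mutually independent, white and Gaussian, with covariances $Q>0$ and $R_i>0$. They are independent of the initial state and estimates. Put $S_i=C_i^TR_i^{-1}C_i$.

**Assumption 1.** $A$ is invertible, the plant is collectively observable, and $Q=I$.

The condition $Q=I$ is a choice of coordinates, and all norms refer to these coordinates.

### B. The Filter and Its Weights

The unified filter of [1], with time-varying weights allowed, is

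$$\begin{aligned}
W_{i,k}&=\sum_j\big(l_{ij,k}P_{j,k}^{-1}+\nu_{ij,k}S_j\big),\qquad P_{i,k+1}=AW_{i,k}^{-1}A^T+I,\\
\hat x_{i,k+1}&=AW_{i,k}^{-1}\sum_j\big(l_{ij,k}P_{j,k}^{-1}\hat x_{j,k}+\nu_{ij,k}C_j^TR_j^{-1}y_{j,k}\big).
\end{aligned}\tag{2}$$

Let $e_{i,k}=x_k-\hat x_{i,k}$ and $\Sigma_{i,k}=\mathbb E\{e_{i,k}e_{i,k}^T\}$. We take $P_{i,0}>0$ with $\Sigma_{i,0}\le P_{i,0}$.

**Assumption 2.** The matrices $\mathcal L_k=[l_{ij,k}]$ and $\nu_k=[\nu_{ij,k}]$ are deterministic and nonnegative, their entries vanish for $j\notin\mathcal N_i$, and each $\mathcal L_k$ is row stochastic.

A sequence satisfying Assumption 2 is called a *design*. Weights computed online from the matrices $P_{j,k}$, as in [5], are included. Weights that depend on the measurements are not.

A design is *plain* if $\nu_k=\mathcal L_k$, which is CIDF. It is *reversible* if $\mathcal L_k=\mathcal L$ is constant and $\mu_il_{ij}=\mu_jl_{ji}$ for some probability vector $\mu$. Constant symmetric, Metropolis and equal-neighbor weights are reversible. On a tree every constant $\mathcal L$ is reversible, because a stationary flow must balance across each edge.

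### C. Problem Formulation

Put $p_k=\max_i\|P_{i,k}\|$ and define

$$\mathsf P=\limsup_{k\to\infty}p_k,\qquad \mathsf E=\limsup_{k\to\infty}\max_i\|\Sigma_{i,k}\|.$$

Under the hypotheses of [1], these are the largest norms of an HCRE solution and of a diagonal block of the DLE solution. Plain designs are known to be consistent, meaning $\Sigma_{i,k}\le P_{i,k}$ for all $i,k$ [5, Theorem 2]. Hence they satisfy $\mathsf E\le\mathsf P$. We ask two questions.

1. How much smaller than $\mathsf P$ can $\mathsf E$ be?
2. What is the smallest $\mathsf E$ that a design can reach on a given graph?

The second question is answered for the following **benchmark**: $A=I_N$, $C_s$ is the $s$-th row of $I_N$, and $R_s=1$.

## III. Lower Bounds for Harmonic-Coupled Riccati Equations

Assumptions 1 and 2 hold throughout this section.

### A. From the Riccati Matrices to the True Error

For a stack $X=(X_j)_{j\in\mathcal V}$ of vectors or matrices, let

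$$(\mathcal A_kX)_i=AW_{i,k}^{-1}\sum_jl_{ij,k}P_{j,k}^{-1}X_j.$$

Subtracting (2) from the plant equation gives

$$e_{i,k+1}=(\mathcal A_ke_k)_i+\omega_k-AW_{i,k}^{-1}\sum_j\nu_{ij,k}C_j^TR_j^{-1}v_{j,k}.\tag{3}$$

Let $\mathbf P_k$ be the stack of the $P_{j,k}$, and let $\mathbf I$ be a stack of identity matrices. Fix $i$ and $k$. For $0\le t\le k$, put $\Phi_t=\mathcal A_{k-1}\cdots\mathcal A_{k-t}$, with $\Phi_0$ the identity, and

$$G_t=(\Phi_t\mathbf I)_i,\qquad H_t=(\Phi_t\mathbf P_{k-t})_i\,(A^T)^t.$$

**Lemma 1.** One has $H_0=P_{i,k}$ and

$$\Sigma_{i,k}\ge\sum_{t<k}G_tG_t^T,\qquad H_t-H_{t+1}=G_t(A^T)^t\quad(t<k).\tag{4}$$

If $p_h\le p$ for $k-t<h\le k$ and $\gamma=1-1/p$, then

$$\|H_t\|\le\|A^t\|\sqrt{p_kp_{k-t}}\;\gamma^{t/2}.\tag{5}$$

If moreover $A$ is orthogonal, then $\|P_{i,k}^{-1}H_t\|\le\gamma^t$.

*Proof.* By (3), $G_t$ is the coefficient of $\omega_{k-1-t}$ in $e_{i,k}$, which proves the inequality in (4). Row stochasticity gives $(\mathcal A_h\mathbf P_h)_j=AW_{j,h}^{-1}$. Thus $\mathcal A_h\mathbf P_hA^T=\mathbf P_{h+1}-\mathbf I$, which proves the identity in (4).

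Consider one update at one node, with fused matrix $W$ and result $P_+=AW^{-1}A^T+I$. Let $\xi$ be a stack of vectors and $\zeta=W^{-1}\sum_jl_jP_j^{-1}\xi_j$. Since $\sum_jl_jP_j^{-1}\le W$, the Cauchy–Schwarz inequality gives

$$\zeta^TW\zeta=\sum_jl_j\zeta^TP_j^{-1}\xi_j\le(\zeta^TW\zeta)^{1/2}\max_j\|P_j^{-1/2}\xi_j\|.$$

Also $\|P_+^{-1/2}AW^{-1/2}\|^2=\|I-P_+^{-1}\|\le\gamma$. Each step therefore multiplies $\max_j\|P_j^{-1/2}\xi_j\|$ by at most $\gamma^{1/2}$. Starting from $\xi=\mathbf P_{k-t}y$ with $\|y\|=1$ gives (5).

If $A$ is orthogonal, then $P_+^{-1}AW^{-1}=(I-P_+^{-1})A$ has norm at most $\gamma$. Each step then multiplies $\max_j\|P_j^{-1}X_j\|$ by at most $\gamma$. For $X=\mathbf P_{k-t}$ this quantity starts at one. ∎

**Theorem 1.** If $\|A^t\|\le\kappa$ for all $t\ge0$, then every design satisfies

$$\mathsf E\ge\frac{\mathsf P}{16\kappa^2\ln(2\kappa)}.$$

If $A$ is orthogonal, then every design satisfies $\mathsf E\ge\mathsf P/2$. Both statements include the case $\mathsf P=\infty$.

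*Proof.* At time $k$, choose $i$ with $\|P_{i,k}\|=p_k$. By (4), for $m\le k$,

$$p_k-\|H_m\|\le\Big\|\sum_{t<m}G_t(A^T)^t\Big\|\le\kappa\sqrt m\,\|\Sigma_{i,k}\|^{1/2}.\tag{6}$$

Suppose $\mathsf P<\infty$. Take $p>\mathsf P$ and $m=\lceil2p\ln(2\kappa)\rceil\le4p\ln(2\kappa)$. For large $k$, (5) gives $\|H_m\|\le p/2$. Taking the upper limit in (6) and letting $p\downarrow\mathsf P$ proves the first bound.

Suppose $\mathsf P=\infty$. Consider the times $k$ at which $p:=p_k=\max_{h\le k}p_h\ge4\kappa^2p_0$. Along these times $p\to\infty$. Replace $m$ by $\min\{m,k\}$. Then (5) still gives $\|H_m\|\le p/2$, so (6) yields $\mathsf E=\infty$.

Finally let $A$ be orthogonal and $\mathsf P<p<\infty$. Let $z$ be a unit eigenvector of $P_{i,k}$ for the eigenvalue $p_k$, and put $b_t=z^TH_tz/p_k$. For fixed $m$ and large $k$, Lemma 1 gives $b_0=1$ and $|b_t|\le\gamma^t$ for $t\le m$. It also gives

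$$\|\Sigma_{i,k}\|\ge p_k^2\sum_{t<m}(b_t-b_{t+1})^2.$$

In the sum $\sum_{t<m}\gamma^t(b_t-b_{t+1})$, each of $b_1,\dots,b_m$ has a negative coefficient. The sum is therefore at least $(1-\gamma)\sum_{t<m}\gamma^{2t}$. By Cauchy–Schwarz,

$$\sum_{t<m}(b_t-b_{t+1})^2\ge(1-\gamma)^2\sum_{t<m}\gamma^{2t},$$

and the right side tends to $1/(2p-1)$ as $m\to\infty$. Hence $\mathsf E\ge\mathsf P^2/(2\mathsf P-1)\ge\mathsf P/2$. ∎

**Remark 1.** For plain designs with orthogonal $A$, we have $\mathsf P/2\le\mathsf E\le\mathsf P$. So the DLE of [1] improves the worst-case HCRE bound by at most a factor of two. This factor is sharp. For the benchmark on the complete graph with all weights $1/N$, the scalar equations give $\mathsf P^2-\mathsf P=N$ and $\mathsf E=(\mathsf P^2+1)/(2\mathsf P-1)$.

Some restriction on $A$ is necessary. In the same example with $A=aI$ and $a>1$, one has $\mathsf P\to\infty$ as $N\to\infty$. The closed-loop pole tends to $1/a$, so $\mathsf E$ stays bounded.

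### B. Bounds Valid for All Weights

A *mode* is a unit eigenvector $z\in\mathbb C^n$ of $A$ whose eigenvalue has modulus at least one. Its *sensing set* is $Z=\{j:C_jz\ne0\}$.

**Lemma 2.** For a mode $z$, put $u_{i,k}=z^*P_{i,k}^{-1}z$ and $w_{i,k}=z^*W_{i,k}z$. Then $1/p_k\le u_{i,k}\le1$ for $k\ge1$, and

$$u_{i,k+1}\le f(w_{i,k}),\qquad u_{i,k+1}+u_{i,k+1}^2\le w_{i,k}.\tag{7}$$

For $i\notin B(Z,1)$, one has $w_{i,k}=\sum_jl_{ij,k}u_{j,k}$.

*Proof.* The bounds on $u_{i,k}$ and the last statement follow from (2). For $X>0$ and real $\alpha$, diagonalizing $X$ shows that

$$(X+I)^{-1}\le\alpha^2X^{-1}+(1-\alpha)^2I.$$

Take $X=AW_{i,k}^{-1}A^T$, for which $z^*X^{-1}z\le w_{i,k}$. Minimizing over $\alpha$ gives the first inequality of (7). Finally, $u\le f(w)$ implies $u+u^2\le u+uw\le w$. ∎

**Theorem 2.** Let $r\ge1$ be an integer and $M\ge1$ a real number. Suppose there is a finite family of modes such that no node lies in more than a fraction $1/M$ of the corresponding sets $B(Z,r)$. (For example, there are $M$ modes and these sets are disjoint.) Then:

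1. every design satisfies $\mathsf P\ge r\sqrt{(M-1)/12}$;
2. every reversible design satisfies $\mathsf P\ge r^2\sqrt{M-1}/121$.

*Proof.* Assume $\mathsf P<\infty$. By averaging over the family, every probability vector gives mass at most $1/M$ to one of the sets $B=B(Z,r)$. For such a mode we use the cutoff

$$\phi_i=\min\{1,\ (\operatorname{dist}(i,Z)-1)_+/r\}.$$

It vanishes on $B(Z,1)$ and equals one outside $B$. For adjacent $i,j$, the difference $\delta=\phi_i-\phi_j$ satisfies $|\delta|\le1/r$, and $\delta=0$ unless $i\in B$ or $j\in B$.

*Part 1.* Fix $p>\mathsf P$ and $k_0\ge1$ such that $p_k\le p$ for $k\ge k_0$. Given $T$, choose any probability vector $\mu_{k_0+T}$ and define $\mu_k^T=\mu_{k+1}^T\mathcal L_k$ backwards in time. Let $\bar\mu$ be the average of $\mu_{k_0},\dots,\mu_{k_0+T-1}$. Choose the mode so that $\bar\mu(B)\le1/M$.

For $0\le u\le1$,

$$\phi_i^2u=\phi_j^2u+2\phi_ju\delta+\delta^2u\le\phi_j^2u+\tfrac12\phi_j^2u^2+3\delta^2.\tag{8}$$

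Put $X_k=\sum_i\mu_{i,k}\phi_i^2u_{i,k}$ and $Y_k=\sum_i\mu_{i,k}\phi_i^2u_{i,k}^2$, both in $[0,1]$. Multiply the second inequality of (7) by $\mu_{i,k+1}\phi_i^2$, sum over $i$, and use (8) with $u=u_{j,k}$. This gives

$$X_{k+1}+Y_{k+1}\le X_k+\tfrac12Y_k+\frac3{r^2}\big(\mu_k(B)+\mu_{k+1}(B)\big).$$

Sum over the $T$ steps and use $Y_k\ge(1-\mu_k(B))/p^2$:

$$\frac{1-1/M}{2p^2}\le\frac6{Mr^2}+\frac5T.$$

Letting $T\to\infty$ and $p\downarrow\mathsf P$ proves Part 1.

*Part 2.* Let $c_{ij}=\mu_il_{ij}=c_{ji}$, and choose the mode so that $\mu(B)\le1/M$. Start from the all-ones vector at time 1. Iterate $u\mapsto f(\mathcal Lu)$ outside $B(Z,1)$, keeping the value one on $B(Z,1)$. These iterates decrease, and by Lemma 2 they dominate $u_{i,k}$. Their limit $u$ therefore satisfies $1/\mathsf P\le u_i\le1$ and

$$u_i^2\le\sum_jl_{ij}(u_j-u_i)\quad\text{whenever }\phi_i>0.$$

Put $g=u+r^{-2}\le2$ and $\eta=\phi^3$. Multiply by $\mu_i\eta_i^2g_i$, sum, and symmetrize:

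$$\begin{aligned}
\sum_i\mu_i\eta_i^2g_iu_i^2&\le\tfrac12\sum_{i,j}c_{ij}\big[g_ig_j(\eta_i-\eta_j)^2-(\eta_ig_i-\eta_jg_j)^2\big]\\
&\le\tfrac12\sum_{(i,j)\in F}c_{ij}g_ig_j(\eta_i-\eta_j)^2.
\end{aligned}$$

Here $F$ is the symmetric set of ordered pairs with an entry in $B$, so $\sum_Fc_{ij}\le2/M$. Since $\eta_i-\eta_j=\delta(3\phi_i\phi_j+\delta^2)$, on edges we have

$$(\eta_i-\eta_j)^2\le18\phi_i^2\phi_j^2r^{-2}+2r^{-6}.$$

Put $a_i=r^2\phi_i^2g_i$ and $b_i=r^2\phi_i^2u_i$, so that $a_i\le b_i+1$. Multiplying by $r^6$ gives

$$\sum_i\mu_ia_ib_i^2\le\sum_Fc_{ij}(9a_ia_j+4)\le\sum_Fc_{ij}(9a_i^2+4).$$

If $b_i\ge19$, then $9a_i\le b_i^2/2$. Otherwise $9a_i^2\le3600$. In both cases $9a_i^2\le a_ib_i^2/2+3600$, and hence

$$\sum_i\mu_ia_ib_i^2\le14416/M.$$

Outside $B$ we have $a_i\ge1$ and $b_i\ge r^2/\mathsf P$. Thus $r^4(M-1)\le14416\,\mathsf P^2$, which proves Part 2. ∎

**Corollary 1.** On the benchmark, every design satisfies

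$$\mathsf E\ge\sqrt{\frac{N}{52(\Delta+1)}},\tag{9}$$

and every plain design satisfies $\mathsf E\ge\sqrt N/2$.

*Proof.* Apply Theorem 2 to the $N$ coordinate vectors with $r=1$ and $M=N/(\Delta+1)$. Since $\mathsf P\ge1$, this gives $13\mathsf P^2\ge M$.

For a plain design, take $\mu_k$ and $\bar\mu$ as in Part 1, and choose $s$ with $\bar\mu_s\le1/N$. For coordinate $s$, (7) reads

$$u_{i,k+1}+u_{i,k+1}^2\le\sum_jl_{ij,k}u_{j,k}+l_{is,k}.$$

Summing against $\mu_{i,k+1}$ and over $T$ steps gives $p^{-2}\le1/N+1/T$. Hence $\mathsf P\ge\sqrt N$. Theorem 1 converts both bounds into bounds on $\mathsf E$. ∎

**Remark 2.** Theorems 1 and 2 use little about the measurement update. It must add a deterministic positive semidefinite matrix to $W_{i,k}$, and this matrix must annihilate the modes that no node of $\mathcal N_i$ senses. It must also enter (3) only through measurement noise. Hence both theorems and (9) also apply to the modified CIDF of [7] with exact fused covariance and one fusion step. For several fusion steps, see Section V.

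## IV. Optimal Tuning for Random-Walk Models

For integers $1\le r\le d$, let $M(r)$ be the largest number of nodes with pairwise distances at least $r$. Then $M(1)=N$ and $M(r)\ge2$. Put $J=\lfloor\log_2d\rfloor+1$ and $M_h=M(2^h)$ for $0\le h<J$. For $q\in\{1,2\}$, define

$$\Lambda_q=\max_{1\le r\le d}r^q\sqrt{M(r)},\qquad \sigma_q=\sum_{h<J}2^{qh/2}M_h^{1/4}.$$

Clearly $\sigma_q^2\le J^2\Lambda_q$.

### A. Scalar Reduction and Nested Nets

The upper bounds hold for every model with $A=I$ and $\sum_sS_s=I$, in any state dimension. The benchmark is one such model. For a plain design and a node $s$, define

$$u^s_0=0,\qquad u^s_{k+1}=f\big(\mathcal L_k(u^s_k+\mathbf 1_s)\big).\tag{10}$$

**Lemma 3.** For such models and plain designs,

$$\mathsf E\le\mathsf P\le\limsup_{k\to\infty}\max_{i,s}\,1/u^s_{i,k}.$$

*Proof.* It suffices to show $P_{i,k}^{-1}\ge\sum_su^s_{i,k}S_s$ by induction on $k$. The induction hypothesis gives $W_{i,k}\ge\sum_sw_sS_s$, where $w_s=\sum_jl_{ij,k}u^s_{j,k}+l_{is,k}$.

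For $x_s>0$, the matrix $\sum_s\begin{bmatrix}x_s&1\\1&1/x_s\end{bmatrix}\otimes S_s$ is positive semidefinite. Its Schur complement gives $(\sum_sx_sS_s)^{-1}\le\sum_sS_s/x_s$. With $x_s=1+w_s$,

$$P_{i,k+1}^{-1}=I-(I+W_{i,k})^{-1}\ge\sum_sf(w_s)S_s.\qquad∎$$

Both constructions use the following nets. Let $\mathcal V_0=\mathcal V$. Let $\mathcal V_{h+1}$ be a maximal subset of $\mathcal V_h$ with pairwise distances at least $\ell_h:=2^{h+1}$. Every node of $\mathcal V_h$ is within distance $\ell_h$ of $\mathcal V_{h+1}$. Moreover $|\mathcal V_h|\le M_h$ for $h<J$, and $\mathcal V_J$ is a single node $o$.

For the relevant $q$, put $\beta_h=2^{qh/2}M_h^{1/4}/\sigma_q$, so that $\sum_{h<J}\beta_h=1$. Let $m$ be the mixture of the uniform distributions on the $\mathcal V_h$ with weights $\beta_h$. Then

$$m(i)\ge\beta_h/M_h\qquad(i\in\mathcal V_h,\ h<J).\tag{11}$$

### B. A Periodic Design

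**Lemma 4.** There is a periodic plain design, depending only on $\mathcal G$, for which the upper limit in Lemma 3 is at most $50\sigma_1^2$.

*Proof.* Take $q=1$ and write $\sigma=\sigma_1$. For each $h<J$, fix a breadth-first forest of $\mathcal G$ with root set $\mathcal V_{h+1}$. The root of $i\in\mathcal V_h$ is called its *parent*. Nodes of $\mathcal V_{h+1}$ are their own parents.

Set $m_0=m$, and let $m_{h+1}(a)$ be the sum of $m_h$ over the children of $a$. Then $m_h(i)\ge m(i)$ on $\mathcal V_h$, and $m_J(o)=1$. Fix a source $s$ in (10), and let $s_0=s,s_1,\dots,s_J=o$ be its successive parents.

*Step 1: two blocks of $\ell_h$ steps each.* In *broadcast $h$*, each root gives weight one to itself, and every other node gives weight one to its predecessor in the forest. Afterwards, each node of depth at most $\ell_h$ has value at least $f_{\ell_h}(u_a)$, where $u_a$ is the starting value of its root.

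In *gather $h$*, place a token of mass $m_h(i)$ at each $i\in\mathcal V_h$. At every step, tokens move one edge toward their roots, and tokens at roots stay there. A node that holds tokens after a step gives each node $j$ the fraction of its token mass that came from $j$. Other nodes give weight one to themselves. By Jensen's inequality and induction on the step, the final value at $a\in\mathcal V_{h+1}$ is at least

$$\sum_{i\text{ child of }a}\frac{m_h(i)}{m_{h+1}(a)}\,f_{\ell_h}(u_i),\tag{12}$$

where the $u_i$ are the starting values.

*Step 2: the schedule.* For $h<J$, let $K_{h+1}$ be the smallest power of two that is at least

$$\sqrt{M_h}/\beta_h=\sigma2^{-h/2}M_h^{1/4}.$$

These numbers are nonincreasing in $h$. Set $K_0=K_1$ and $n_h=K_h/K_{h+1}$, which is an integer.

Let $\mathcal W_0$ be one step with $\mathcal L=I$. Let $\mathcal W_{h+1}$ consist of broadcast $h$, then $n_h$ copies of $\mathcal W_h$, then gather $h$. The design repeats $\mathcal W_J$ forever. The lengths satisfy $\tau_0=1$ and $\tau_{h+1}=n_h\tau_h+2\ell_h$. Hence $K_h\tau_h$ increases with $h$, and

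$$T:=K_J\tau_J=K_0+\sum_{h<J}2\ell_hK_{h+1}\le2\sigma^2+8\sigma^2=10\sigma^2.$$

*Step 3: the effect of $\mathcal W_h$.* Define $\rho_0=1$ and

$$\frac1{\rho_{h+1}}=\frac{m_{h+1}(s_{h+1})}{m_h(s_h)}\Big(\frac1{n_h\rho_h}+\tau_{h+1}\Big).\tag{13}$$

We claim that, from any nonnegative starting values, $\mathcal W_h$ turns the value $u$ at a node of $\mathcal V_h$ into at least $f_{\tau_h}(u)$. At the node $s_h$, it turns $u$ into at least $f_{\tau_h}(u+\rho_h)$.

This is clear for $h=0$. Assume it for $h$. The first assertion for $h+1$ follows from (1) and (12). For the second, put $t=\tau_{h+1}$, $\rho=n_h\rho_h$ and $\alpha=m_h(s_h)/m_{h+1}(s_{h+1})$. By (1) and (12), the final value at $s_{h+1}$ is at least

$$\alpha f_t(u+\rho)+(1-\alpha)f_t(u).$$

Now

$$f_t(u+\rho)-f_t(u)=\frac1{(1+tu)\big((1+tu)/\rho+t\big)}.$$

By (13), $\alpha/\rho_{h+1}=1/\rho+t$, so

$$\alpha\big((1+tu)/\rho_{h+1}+t\big)\ge(1+tu)/\rho+t.$$

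The final value is therefore at least $f_t(u+\rho_{h+1})$, which proves the claim.

*Step 4: the estimate.* Put $y_h=1/(m_h(s_h)K_h\rho_h)$. By (11), $m_h(s_h)K_{h+1}^2\ge1/\beta_h$. Hence $y_0\le\beta_0K_1\le T$. From (13) and $\tau_{h+1}\le T/K_{h+1}$,

$$y_{h+1}-y_h=\frac{\tau_{h+1}}{m_h(s_h)K_{h+1}}\le T\beta_h.$$

Thus $1/(K_J\rho_J)=y_J\le2T$. After any $K_J$ consecutive copies of $\mathcal W_J$, the claim and (1) give $u_o\ge f_T(K_J\rho_J)$, so $1/u_o\le3T$.

The next copy begins with a broadcast of length $2^J>d$, which reaches every node. From then on, $\max_i1/u_i$ grows by at most one per step. Therefore it is eventually at most $3T+2\tau_J\le50\sigma^2$ at all times. ∎

### C. A Reversible Design

**Lemma 5.** There is a plain reversible design with primitive $\mathcal L$, depending only on $\mathcal G$, for which the upper limit in Lemma 3 is at most $124\sigma_2^2$.

*Proof.* Take $q=2$ and write $\sigma=\sigma_2$.

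*Step 1: the weights.* Grow a tree from $o$ as follows. For $h=J-1,\dots,0$, take a breadth-first forest of $\mathcal G$ rooted at the nodes of the current tree. Add the forest paths leading to the nodes of $\mathcal V_h$, and give the new edges *level $h$*.

The result is a spanning tree. Along a path from $o$, the levels are nonincreasing and at most $\ell_h$ edges have level $h$. Let $D_e$ be the set of nodes that the edge $e$ separates from $o$, and write $e'\preceq e$ if $D_{e'}\subseteq D_e$. If $e$ has level $h$, then $D_e$ meets $\mathcal V_h$, so $m(D_e)\ge\beta_h/M_h$.

For such an edge put $t_e=\ell_h/\beta_h$ and $c_e=m(D_e)/t_e$. Add loops $c_{oo}=1$ and $c_{ii}=m(i)$ for $i\ne o$, and let all other conductances vanish. Define $\pi_i=\sum_jc_{ij}$ and $l_{ij}=c_{ij}/\pi_i$. This matrix is primitive and reversible.

Along every path from $o$ we have $\sum1/t_e\le1$. Exchanging the sums over edges and nodes gives $\sum_{e'\preceq e}c_{e'}\le m(D_e)$ and $\sum_ec_e\le1$. Consequently

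$$\pi(D_e)\le3m(D_e),\qquad\pi(\mathcal V)\le4,\qquad l_{oo}\ge\tfrac12.\tag{14}$$

The sum of $t_e$ over the level-$h$ edges of a path from $o$ is at most

$$\ell_h^2/\beta_h=4\sigma2^hM_h^{-1/4}.\tag{15}$$

This bound at least doubles when $h$ increases by one.

Fix $s$. The iterates (10) increase to a vector $u$ with $u=f(\mathcal L(u+\mathbf 1_s))$, and $u$ is positive by irreducibility.

*Step 2: the root.* If $s=o$, then $u_o\ge f(1/2)=1/3$. Let $s\ne o$, and define

$$g_i=\sum_{e:\ i,s\in D_e}1/c_e.$$

This is the potential of a unit current from $s$ to $o$. Thus $g_o=0$, and $g-\mathcal Lg=\mathbf 1_s/\pi_s$ away from $o$. Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Since $g_s\ge1/\pi_s$, the number $\varepsilon=1/(4\|g\|_\pi^2)$ is at most $\pi_s$.

Let $u'\le u$ be the limit of (10) with $\mathbf 1_s$ replaced by $\varepsilon\mathbf 1_s/\pi_s$. Put $z=u'+\varepsilon\mathbf 1_s/\pi_s$ and $w=\mathcal Lz$, so that $u'=f(w)$. Stationarity of $\pi$ and the inequality $w-f(w)\le w^2$ give

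$$\varepsilon=\sum_i\pi_i(w_i-u'_i)\le\|w\|_\pi^2\le\|z\|_\pi^2.$$

Since $u'\le w$, the function $z-\varepsilon g$ is subharmonic away from $o$. The maximum principle gives $z\le u_o+\varepsilon g$. With (14), we obtain $\sqrt\varepsilon\le2u_o+\varepsilon\|g\|_\pi$, that is,

$$1/u_o\le8\|g\|_\pi.$$

In the next sums, $e$ and $e'$ range over the path from $o$ to $s$. By (14) and (15),

$$\begin{aligned}
\|g\|_\pi^2&=\sum_{e,e'}\frac{\pi(D_e\cap D_{e'})}{c_ec_{e'}}\le6\sum_e\frac{t_e}{m(D_e)}\sum_{e'\preceq e}t_{e'}\\
&\le6\sum_{h<J}\frac{M_h}{\beta_h}\cdot32\sigma^24^hM_h^{-1/2}=192\sigma^4.
\end{aligned}$$

Hence $1/u_o\le112\sigma^2$ for every source $s$.

*Step 3: the other nodes.* A harmonic mean is at most the arithmetic mean, so

$$1/u_i\le1+\sum_jl_{ij}/u_j.$$

The function $\psi_i=\sum_{e:\,i\in D_e}\pi(D_e)/c_e$ satisfies $\psi_o=0$, and $\psi-\mathcal L\psi=1$ away from $o$. The maximum principle gives $1/u_i\le1/u_o+\psi_i$. By (14) and (15), $\psi_i\le12\sigma^2$, which completes the proof. ∎

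### D. The Best Achievable Error

**Theorem 3.** On the benchmark, let $\mathsf E_1^\star$ be the infimum of $\mathsf E$ over plain designs, and let $\mathsf E_2^\star$ be the infimum over plain reversible designs. For every connected undirected graph and $q\in\{1,2\}$,

$$\frac{\Lambda_q}{6000}\le\mathsf E_q^\star\le124\,\sigma_q^2\le124\,(1+\log_2d)^2\Lambda_q.$$

If arbitrary measurement weights $\nu_k$ are allowed, the same holds with the lower bound divided by $\sqrt{\Delta+1}$.

*Proof.* The upper bounds follow from Lemmas 3–5.

For $3\le r\le d$, take $M(r)$ nodes with pairwise distances at least $r$. Their balls of radius $\lfloor(r-1)/2\rfloor\ge r/4$ are disjoint. Apply Theorem 2 to the corresponding coordinate vectors, use $M(r)-1\ge M(r)/2$, and then apply Theorem 1. For any $\nu_k$, this gives

$$\mathsf E\ge r^q\sqrt{M(r)}/6000$$

in the class indexed by $q$. For $r\le2$ we have $r^q\sqrt{M(r)}\le4\sqrt N$, and Corollary 1 applies. ∎

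**Remark 3.** A degree factor is unavoidable when $\nu$ is free. On the complete graph, $l_{ij}=1/N$ and $\nu_{ij}=1$ give the centralized filter, whose error is bounded, while $\Lambda_q=\sqrt N$.

### E. Removing Row Stochasticity

On the benchmark, every estimator that communicates over one hop per sample has $\mathsf E\ge d$. Indeed, a node at distance $d$ from $s$ has no information about the last $d$ increments of coordinate $s$. Forwarding raw measurements achieves $\mathsf E=d+1$. The filter (2) itself comes close to this once its rows may sum to less than one.

**Theorem 4.** On the benchmark, run (2) with $P_{i,0}=I$ and $l_{ij}=\nu_{ij}=\theta/|\mathcal N_i|$ for $j\in\mathcal N_i$, where $0<\theta\le1/2$. Then

$$\mathsf E\le d\Big(1+\frac{\ln(\Delta+1)}{\ln(1/\theta)}\Big)+5.$$

In particular, $\theta=(\Delta+1)^{-1}$ gives $\mathsf E\le2d+5$, and $\theta=(\Delta+1)^{-d}$ gives $\mathsf E\le d+6$.

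*Proof.* The coordinates decouple and are driven by independent noises. Fix a coordinate $s$, so that $P_{i,k}\ge1$ and $W_{i,k}$ are scalars. Equation (3) does not require row stochasticity.

The matrix $\mathcal A_k$ is nonnegative and has row sums at most one. Hence $1=G_0\ge G_1\ge\dots\ge0$. In $e_{i,k}$, the coefficients of $\omega_{k-1-t}$ and $v_{s,k-1-t}$ are $G_t$ and $G_{t+1}-G_t$. The measurement noise therefore contributes at most one to the variance.

Since $(\mathcal A_h\mathbf P_h)_j=\theta/W_{j,h}\le\theta P_{j,h+1}$ and $P_{j,h}\ge1$, we have $G_t\le\theta^tP_{i,k}$.

Put $\epsilon=\theta/(\Delta+1)$. Then $P_{i,k+1}\le1+P_{j,k}/\epsilon$ for $j\in\mathcal N_i$, and $P_{i,k+1}\le1+1/\epsilon$ if $s\in\mathcal N_i$. Following a shortest path to $s$ gives $P_{i,k}\le2\epsilon^{-d}$ for $k\ge d$.

With $t_0=d\ln(1/\epsilon)/\ln(1/\theta)$, we obtain $G_t\le\min\{1,2\theta^{t-t_0}\}$. Thus the contribution of the initial error tends to zero, and

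$$\sum_tG_t^2\le t_0+2+\tfrac43.$$

Adding the measurement contribution proves the bound. ∎

**Remark 4.** For these weights, the inverse Riccati value of coordinate $s$ shrinks by at least a factor $\theta$ per hop outside $\mathcal N_s$. Hence $\mathsf P\ge\theta^{1-d}$. The true error is nearly optimal while the Riccati value is exponentially large in $d$. Thus Theorem 1 also depends on row stochasticity.

## V. Examples

The examples below are computed from the theorems, and all graphs in them have bounded degree.

For a $D$-dimensional grid of side $b$, the number $M(r)$ is of order $(b/r)^D$. The terms of $\sigma_q$ are then comparable to a geometric sequence, which is nonconstant unless $D=2q$. For expanders and complete binary trees, $d$ is of order $\log N$ and $M(r)\le C\max\{1,Ne^{-cr}\}$ for constants $C,c>0$. Theorem 3 gives the following orders of the best $\mathsf E$ on the benchmark, with or without free measurement weights.

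| Graph | Any estimator, or Theorem 4 | Best time-varying design | Best reversible design |
|---|---|---|---|
| Path | $N$ | $N$ | $N^2$ |
| Grid, $D=2$ | $b$ | $b$ † | $b^2$ |
| Grid, $D=3$ | $b$ | $b^{3/2}$ | $b^2$ |
| Grid, $D=4$ | $b$ | $b^2$ | $b^2$ † |
| Grid, fixed $D\ge5$ | $b$ | $b^{D/2}$ | $b^{D/2}$ |
| Expander or complete binary tree | $\log N$ | $\sqrt N$ | $\sqrt N$ |

Entries marked † are lower bounds that are matched within a factor $O(\log^2b)$. All other orders are exact.

*A two-dimensional state.* Take $A=I_2$ on a path, and let each end node measure one coordinate with unit noise. Theorems 1 and 2 show that every constant $\mathcal L$ has error at least of order $d^2$. Lemmas 3 and 4 give a periodic design with error $O(d)$. So this separation does not require a large state dimension.

*Several fusion steps.* A filter with $L$ fusion steps per sample is a design on the graph that joins nodes at distance at most $L$. If $b_L$ is the largest size of a ball of radius $L$, then (9) gives

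$$\mathsf E\ge\sqrt{N/(52b_L)}$$

on the benchmark. This includes the compensated filters of [3] and [4] in the form (2). On a complete binary tree with $L=\lfloor\frac12\log_2N\rfloor$, their error is at least of order $N^{1/4}$. Forwarding raw measurements with the same number of rounds gives bounded error.

## VI. Conclusion

For the random-walk benchmark, the best worst-case error of row-stochastic CIDF is determined by the packing numbers of the graph, up to a squared logarithm of the diameter. Time-varying weights can replace a quadratic dependence on distance by a linear one. On bounded-degree graphs, no design avoids an error of order $\sqrt N$, while reducing the row sums recovers the optimal order.

Three questions remain open. The first is the exact logarithmic factor in Theorem 3. The second concerns plants with Jordan blocks on the unit circle, such as the constant-velocity model in [1], where Theorem 2 bounds the Riccati value but Theorem 1 does not apply. The third is the best error averaged over nodes, which the worst-case bounds here do not determine.
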